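# Inhibition and the lifetime of rhythms in neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuations eventually interrupt every rhythm in a finite network of stochastic neurons. We ask how long the best possible wiring can postpone this. We consider two-state neurons with fixed response rates and no delays, and rhythms of prescribed amplitude and bounded period. For $N_e$ excitatory and $1\le N_i\le N_e$ inhibitory neurons, we prove that the logarithm of the mean lifetime is at most of order $\sqrt{N_eN_i}$, whatever the wiring. For a suitable fixed amplitude and period bound, specially designed large networks attain this up to a factor $\sqrt{\ln(2N_e/N_i)}$. If we instead allow a large number $A\ge N_i$ of excitatory activations per cycle, the bounds agree up to constants. The optimal lifetime is then of order $A$ without inhibition, while its logarithm is of order $\sqrt{AN_i}$ as soon as there is one inhibitory neuron. If the rhythm must withstand every stimulus of small strength $f$, this logarithm is of order $N_i/(f+\sqrt{N_i/A})$.

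## Introduction

Many brain rhythms depend on inhibitory interneurons, although these cells are a minority in the cortex [1,2]. Goltsev, Lopes, Lee and Mendes [3] studied a random network of stochastic neurons [4] in which sustained oscillations form a non-equilibrium phase. Its boundary depends on the noise, on the wiring, and on the balance of excitation and inhibition. In a finite network such a phase is a metastable state, whose stability is measured by its lifetime. How much stability can a given number of interneurons provide when the wiring is unrestricted?

The known general results are qualitative. Cooperative differential equations have no attracting cycles [5], and sustained oscillations require a negative feedback circuit in Boolean and threshold-linear networks [6,7]. The closest stochastic results are due to Benaïm and Hirsch [8] and to Jiang, Sheng and Wang [9]. They show that a fixed irreducible cooperative system concentrates near stable equilibria as the noise vanishes. These results do not bound lifetimes uniformly over growing networks, and they no longer apply once a negative feedback loop is added.

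In particular models, excitatory rings carry long transient waves, whose fronts were analysed by Horikawa and Kitajima [10]. A single noiseless interneuron can produce oscillations [11]. Limits imposed by scarce feedback are known for other tasks, such as winner-take-all computation [12] and the suppression of molecular fluctuations [13].

Here we bound the lifetime for every wiring and construct networks which show that the bound has the right order. The mechanism is as follows. All inhibitory neurons fail to update during a time $S$ with probability $e^{-O(N_iS)}$. During such a pause, a bias of order $1/S$ in favour of activation is enough to destroy a rhythm. Fluctuations imitate this bias with probability $e^{-O(N_e/S)}$. The best choice of $S$ gives the geometric mean $\sqrt{N_eN_i}$.

The upper bound uses the comparison of a trajectory with its time shifts, familiar from monotone dynamics [5,9], and the correlation inequality of Harris [14,15]. Anderson [16] has used positive correlations to bound stationary noise in reaction networks. The change of clock speed followed by the Cauchy–Schwarz inequality is borrowed from kinetic uncertainty relations [17].

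## Cortical circuit model and lifetime of a rhythm

Neuron $v$ is active ($X_v=1$) or inactive ($X_v=0$). It carries an independent Poisson clock of rate $\mu_e=1$ if it is excitatory and $\mu_i=\alpha>0$ if it is inhibitory. When the clock rings, the neuron becomes active with probability $\varphi_v(X)$ and inactive otherwise. In a *threshold network*,

$$\varphi_v(X)=P\Big(\sum_uJ_{uv}X_u+\xi\ge\Omega\Big).$$

Here $\xi$ is Gaussian noise of fixed mean and variance. The efficacies satisfy $J_{uv}\ge0$ for excitatory $u$ and $J_{uv}\le0$ for inhibitory $u$. This is the model of [3,4] in continuous time, with arbitrary wiring. Our upper bound uses only the following property.

**(M)** For every excitatory $v$, the function $\varphi_v$ is nondecreasing in the states of the excitatory neurons.

Thus it also covers unreliable spike transmission, individual thresholds and other noise distributions.

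A *stimulus of strength $f$* is a deterministic function $0\le f_e(t)\le f$. As in [3], it activates each inactive excitatory neuron at the additional rate $f_e(t)$.

A *signal* is an average $\rho=\sum_v\pi_vX_v$ with $\pi_v\ge0$ and $\sum_v\pi_v=1$. An example is the fraction $\rho_e$ of active excitatory neurons. Fix levels $a<b$, a window length $\theta$, and a budget $A\in\{1,2,\dots,\infty\}$. A window $[t,t+\theta]$ is *rhythmic* if it contains

- a time with $\rho\ge b$ and a time with $\rho\le a$, and
- at most $A$ activations of excitatory neurons.

The *lifetime* $\mathcal T$ is the infimum of $t+\theta$ over the windows that are not rhythmic. No periodicity is required, so the following bound also applies to irregular oscillations.

**Theorem 1.** *Put $A_*=\min(A,\theta N_e)$. There is a constant $C$, depending only on $\theta$ and $b-a$, such that the following holds for every network satisfying (M), every signal and every initial state.*

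*(a) Without a stimulus, $E\mathcal T\le C(1+A_*)$ if $N_i=0$. If $N_i\ge1$, then*

$$E\mathcal T\le C\Big(1+\sqrt{A_*/(\alpha\theta N_i)}\Big)\exp\Big(4\sqrt{\alpha\theta N_iA_*}+3\alpha\theta N_i\Big).$$

*(b) For every $0<f\le1$ there is a stimulus of strength $f$ under which*

$$E\mathcal T\le (C/f)\exp(5\alpha\theta N_i/f).$$

In the next two theorems we fix $\theta=125$, $a=1/4$ and $b=3/4$. The positive constants $c,C$ then depend only on $\alpha$.

Let $T(A,N_i,f)$ be the best mean lifetime that can be guaranteed against all stimuli of strength $f$. That is, we take the infimum of $E\mathcal T$ over these stimuli. We then take the supremum over signals, initial states and threshold networks with $N_i$ inhibitory neurons, with $N_e$, $J$ and $\Omega$ free.

**Theorem 2.** *If $A\ge C$ is finite, then $cA\le T(A,0,0)\le CA$. If also $1\le N_i\le A$ and $0\le f\le c$, then*

$$\frac{cN_i}{f+\sqrt{N_i/A}}\le\ln T(A,N_i,f)\le\frac{CN_i}{f+\sqrt{N_i/A}}.$$

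**Theorem 3.** *Take $A=\infty$, the signal $\rho_e$, and no stimulus. Let $N_e\ge C$ and $1\le N_i\le N_e$. There are a threshold network with these numbers of neurons and in-degrees at most $C(N_e/N_i)^3$, and an initial state, such that*

$$\ln E\mathcal T\ge c\sqrt{\frac{N_eN_i}{\ln(2N_e/N_i)}}.$$

Below, the values of $c$ and $C$ may change from line to line.

## Interruption of rhythms in an arbitrary network

While no inhibitory clock rings, the excitatory neurons form a spin system $Y$ with activation rates $\varphi_v$ and inactivation rates $1-\varphi_v$. By (M) this system is *attractive*: activation rates are nondecreasing in the state and inactivation rates are nonincreasing.

Attractive systems with bounded, possibly time-dependent rates can be constructed together. Give each neuron two independent unit Poisson processes of points $(t,h)\in[0,\infty)^2$, called up points and down points. An up point activates the neuron if $h$ is at most its activation rate at time $t$. A down point inactivates it if $h$ is at most its inactivation rate. Both operations preserve the coordinatewise order, which has two consequences.

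First, raising activation rates or lowering inactivation rates raises the whole trajectory. Second, the trajectory increases with the set of up points and decreases with the set of down points. The Harris–FKG inequality [15, Theorem 20.4] says that two bounded functions of a Poisson process are positively correlated if both increase with the points in a given set and decrease with the points outside it. Hence increasing events of the trajectory are positively correlated.

**Lemma 1.** *Let $K\ge1$ be an integer and $S=K\theta$. Let $\widetilde Y$ be an attractive system obtained from $Y$ by raising the activation rates on $[0,S]$ to at least $(1+2/K)\varphi_v$, with the same initial state. For at least one of $Y,\widetilde Y$, the event $F=\{\mathcal T\le(K+2)\theta\}$ has probability at least $p_0=p_0(\theta,b-a)>0$.*

*Proof.* Put $m=\lceil4\theta/(b-a)\rceil$, $\ell=\theta/m$ and $I_j=[S+j\ell,S+(j+1)\ell]$. We may assume that, with probability at least $1/2$, $\rho(Y)\ge b$ at some time in $[S+\theta,S+2\theta]$. Otherwise the assertion holds for $Y$.

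Let $\sigma$ be the first such time. Inactivation rates are at most one. The total weight $\sum\pi_v$ of the neurons inactivated during $(\sigma,\sigma+2\ell]$ therefore has conditional mean at most $2\ell\le(b-a)/2$. By Markov's inequality, $\rho(Y)>a$ throughout $[\sigma,\sigma+2\ell]$ with conditional probability at least $1/2$. This interval contains some $I_j$ with $m\le j\le2m$. So there is a deterministic $j_0\in[m,2m]$ with

$$P\big(\rho(Y)>a\text{ on }I_{j_0}\big)\ge\frac1{4m+4}.$$

Fix $0\le j<m$ and put $s=(j_0-j)\ell\in(0,2\theta]$. Let $Y^s$ be obtained from $Y$ by multiplying *all* rates on $[0,S]$ by $1+s/S\le1+2/K$. Then $(Y^s_{S+t})_{t\ge0}$ has the law of $(Y_{S+s+t})_{t\ge0}$. The activation rates of $Y^s$ are no larger than those of $\widetilde Y$, and its inactivation rates are no smaller. Hence $Y^s\le\widetilde Y$, and

$$P\big(\rho(\widetilde Y)>a\text{ on }I_j\big)\ge\frac1{4m+4},\qquad 0\le j<m.$$

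These $m$ events are increasing. They therefore occur together with probability at least $p_0=(4m+4)^{-m}$. In that case $[S,S+\theta]$ is not rhythmic. ∎

*Proof of Theorem 1.* Put $\kappa=2/K$, and give $\widetilde Y$ the activation rates $(1+\kappa)\varphi_v$ on $[0,S]$. Let $U$ be the number of activations in $[0,S]$, and let $\Lambda=\int_0^S\sum_v(1-Y_v)\varphi_v\,dt$ be its compensator. The density of the law of $\widetilde Y$ with respect to that of $Y$ is $Z_\kappa$, where

$$Z_\gamma=(1+\gamma)^Ue^{-\gamma\Lambda},\qquad EZ_\gamma=1\quad(\gamma\ge0).$$

Since $Z_\kappa^2=Z_{2\kappa+\kappa^2}\,e^{\kappa^2\Lambda}$ and $\Lambda\le N_eS$, we have $EZ_\kappa^2\le e^{4\theta N_e/K}$.

If $A<\infty$, we may instead switch off the bias at the $(AK+1)$-th activation, and stop $U$ and $\Lambda$ there. This leaves the biased probability of $F$ unchanged, because $AK+1$ activations in $[0,S]$ already imply $F$. Using $(1+\kappa)^2\le(1+2\kappa)e^{\kappa^2}$, we get

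$$Z_\kappa^2\le Z_{2\kappa}\,e^{\kappa^2U}\le Z_{2\kappa}\,e^{4+4A/K}.$$

By the Cauchy–Schwarz inequality, the square of the biased probability of $F$ is at most $P(Y\in F)\,EZ_\kappa^2$. In both alternatives of Lemma 1 we obtain

$$P(Y\in F)\ge p_0^2\,e^{-4-4A_*/K}.$$

No inhibitory clock rings before time $(K+2)\theta$ with probability $e^{-\alpha\theta N_i(K+2)}$. Conditionally on this event, the excitatory neurons evolve as $Y$. All estimates are uniform in the initial state. Applying the Markov property to successive blocks of length $(K+2)\theta$ gives

$$E\mathcal T\le CK\exp\big[\alpha\theta N_i(K+2)+4A_*/K\big].$$

Part (a) follows with $K=\lceil A_*\rceil$ if $N_i=0$, and with $K=\lceil2\sqrt{A_*/(\alpha\theta N_i)}\,\rceil$ otherwise.

For (b), take $K=\lceil2/f\rceil$, so that $\varphi_v+f\ge(1+2/K)\varphi_v$ and $K+2\le5/f$. In each block, toss a fair coin to decide whether to apply the stimulus $f$ during the first $K\theta$ time units. By Lemma 1, the rhythm is interrupted in that block with conditional probability at least $(p_0/2)e^{-5\alpha\theta N_i/f}$. The asserted bound thus holds on average over the coins, and hence for some deterministic sequence of outcomes. ∎

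## Ring network with weak inhibitory feedback

To attain these bounds, we let a pulse travel around a ring of excitatory layers. Its two fronts have almost the same speed and almost do not interact. The inhibitory neurons then need only correct slow changes of the width of the pulse.

Let $\delta$ be smaller than a suitable absolute constant, let $0\le\eta\le\sqrt\delta$, and let $W\ge1/\delta$ be an integer. Let $L$ be the smallest odd multiple of $100$ with $L\ge40\ln(1/\delta)$. We may assume $L\ge300$ and $L\delta\le1/100$. Constants in $O(\cdot)$ are absolute.

The ring has layers $k\in\mathbb Z/L\mathbb Z$, each of $W$ excitatory neurons. The *activity* $x_k$ is the fraction of active neurons in layer $k$. Let $B$ consist of the layers with $k\bmod100\in\{0,\dots,49\}$. Exactly one of $k$ and $k+L/2$ lies in $B$. Write $\bar x$ and $\bar x_B$ for the mean activities of the ring and of $B$.

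The network consists of the following populations. Each has an activation rule of the form $g\ge g_0$.

| Population | Size | Activity | Rule |
|---|---|---|---|
| layer $k$ | $W$ | $x_k$ | $x_{k-1}+\eta u\ge(1+\eta)/2$ |
| inhibitory | $N_i$ | $y$ | $\bar x\ge1/2$ |
| relay (excitatory) | $W$ | $u$ | $2\bar x-y\ge1/2$ |
| output (excitatory) | at least $W$ | $z$ | $\bar x_B\ge1/2$ |

When $\eta=0$ we omit the inhibitory and relay populations. A population is *driven up* when $g\ge g_0+\delta$ and *driven down* when $g\le g_0-\delta$.

**Lemma 2.** *There is a threshold network in which the population mean of $\varphi_v$ is at least $1-\delta/2$ whenever the population is driven up, and at most $\delta/2$ whenever it is driven down. A neuron of a population $V$ has $O(\delta^{-3}(1+|U|/|V|))$ inputs from each set $U$ whose mean activity appears in its rule.*

*Proof.* We use the standard random construction of samplers. Put $\varepsilon=\delta/8$. Let each neuron of $V$ choose $d=\lceil\varepsilon^{-3}(1+|U|/|V|)\rceil$ independent uniform elements of $U$.

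For a fixed configuration of $U$, Hoeffding's inequality bounds the probability that a sample mean is wrong by more than $\varepsilon$ by $2e^{-2d\varepsilon^2}$. The probability that, for some configuration, this happens for more than $\varepsilon|V|$ neurons is at most $2^{|U|}4^{|V|}e^{-2d\varepsilon^3|V|}<1$. Fix a choice for which it never happens.

Let $\hat g$ be $g$ computed from the samples of a neuron. In every configuration, $|\hat g-g|\le\delta/2$ for all but a fraction $\delta/4$ of the population. Choose the efficacies so that the synaptic input is $\Omega\hat g/g_0$. They have the required signs, and $1/2\le g_0\le1$. Finally choose $\Omega$ so large that $P(|\xi|\ge\Omega\delta/2)\le\delta/4$. ∎

Fix any stimulus of strength $\delta/2$. The activity $x$ of an excitatory population satisfies

$$dx=(q-x)\,dt+dM.$$

Here $M$ is a martingale, and $q$ is the population mean of $\varphi_v$ plus $f_e(t)(1-x)$. Let $r$ be the switching rate per neuron of the population. Always $0\le q\le1+\delta$ and $r\le2$. By Lemma 2,

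$$\begin{aligned}&q\le\delta,&&r\le x+\delta&&\text{when driven down},\\&q\ge1-\delta,&&r\le1-x+\delta&&\text{when driven up}.\end{aligned}\tag{1}$$

Similarly $dy=\alpha(q_y-y)\,dt+dM_y$, where $q_y$ obeys the same bounds as $q$. Each estimate below has a *mirror* version, in which up and down are exchanged and each activity is replaced by one minus itself.

Start with the layers $1-L/2,\dots,0$ fully active and all other neurons inactive. Put

$$w_k=x_k+\eta(u-1/2).$$

Layer $k+1$ is driven up when $w_k\ge1/2+\delta$, and driven down when $w_k\le1/2-\delta$. Define the *step times* of the two fronts by $t_0^\pm=0$ and

$$t_n^+=\inf\{t\ge t_{n-1}^+:w_n>\tfrac12-\delta\},\qquad t_n^-=\inf\{t\ge t_{n-1}^-:w_{n-L/2}<\tfrac12+\delta\}.$$

Let $n_\pm(t)$ count the steps made up to time $t$, and put $D=n_+-n_-$. The layers $n_--L/2<k\le n_+$ are called *on*, and the others *off*. There are $L/2+D$ layers that are on. The next layers to change status, $n_++1$ and $n_-+1-L/2$, are called *leading*.

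## Stochastic fluctuations of the fronts

**Lemma 3.** *Let $M$ be a compensated sum of jumps of size at most $3/W$, occurring with intensity at most $Wr(t)$, where $r\le R$ is predictable. Let $0<\lambda\le1$ and $h>0$. Outside an event of probability $2(1+14RT/h)e^{-\lambda hW/18}$,*

$$|M(t)-M(s)|\le h+\lambda\int_s^tr\qquad\text{for all }0\le s\le t\le T.$$

*Proof.* Put $Q=M-\lambda\int r$ and $\gamma=\lambda W/9$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the process $e^{\gamma Q}$ is a supermartingale.

Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $Q\le Q(\sigma_j)-h/2$. The mean total variation of $Q$ on $[0,T]$ is at most $7RT$. So the mean number of these times in $[0,T]$ is at most $1+14RT/h$.

After each $\sigma_j$, the conditional probability that $Q$ ever exceeds $Q(\sigma_j)+h/2$ is at most $e^{-\gamma h/2}$. An increment $Q(t)-Q(s)>h$ forces this to happen for the last $\sigma_j\le s$. The same argument applies to $-M$. ∎

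Let $M_k$ be the martingale of layer $k$. The noise at the fronts is collected in two martingales $H^\pm$. Set

$$dH^+=e^{t-t_{n-1}^+}\,dM_n\quad\text{for }t_{n-1}^+<t\le\min(t_n^+,t_{n-1}^++1),$$

and $dH^+=0$ at other times. Define $H^-$ in the same way from $t_n^-$ and $M_{n-L/2}$. Their jumps are at most $3/W$ and have intensity at most $2W$.

Fix $T\ge1$. Let $\mathcal G$ be the event that the following bounds hold for the increments over every $[s,t]\subset[0,T]$:

$$|\Delta M|\le\delta+\tfrac1{100}\int_s^tr\quad\text{for every excitatory population},\tag{2}$$

$$|\Delta H^\pm|\le\sqrt\delta\,\big(1+2(t-s)\big),\qquad|\Delta H^\pm|\le1+2\delta(t-s),\tag{3}$$

$$|\Delta M_y|\le\frac{\alpha}{100\eta}+\frac{\alpha(t-s)}{100}.\tag{4}$$

If the output has size $W$, we also require that at most $W(1+2\int_s^t\sum r)$ excitatory switchings occur in $[s,t]$. The sum runs over the excitatory populations. Each condition follows from Lemma 3, with $N_i$ in place of $W$ for (4). Therefore

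$$P(\mathcal G^c)\le CT\delta^{-2}\big(e^{-c\delta W}+e^{-cN_i/\eta}\big).\tag{5}$$

If $\eta=0$, condition (4) and the last term in (5) are omitted. In the rest of this section we argue deterministically on $\mathcal G$.

We need an elementary comparison. Suppose that the increment of a function $\psi$ over every subinterval of $[s,t]$ is at most $h+\int(p-0.99\psi)$. Let $\phi'=p-0.99\phi$ with $\phi(s)\ge\psi(s)$. Then $\psi(t)\le\phi(t)+h$. To see this, apply the hypothesis from the last time at which $\psi\le\phi$, taking a left limit if necessary.

If an excitatory population is driven down on $[s,t)$, then (1) and (2) allow the choice $\psi=x$, $h=\delta$, $p=1.01\delta$. This gives

$$x(t)\le x(s)e^{-0.99(t-s)}+3\delta.\tag{6}$$

For a layer we may also take $\psi=w_k$, $h=2\delta$, $p=0.01$, because $|\Delta u|\le\delta+2(t-s)$ and $\eta$ is small. Near the level $1/2$ we then have $\phi'\le-0.45$. So for a layer driven down on $[s,t)$,

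$$w_k(s)\le\tfrac12+\delta\ \text{ and }\ t-s\ge10\delta\quad\Longrightarrow\quad w_k(t)\le\tfrac12-\delta.\tag{7}$$

Let $t^*$ be the minimum of $T$ and the first time at which $|D|\ge12$.

**Lemma 4.** *On $\mathcal G$, the following statements and their mirrors hold up to and including time $t^*$.*

*(i) A layer that has been off since time $0$, or for a time at least $10\delta$, has $w_k\le1/2-\delta$.*

*(ii) Each step of either front takes a time at least $1/2$, and neither front waits longer than $1$ for its next step.*

*(iii) Every non-leading off layer is driven down, and $\sum_{k\text{ off}}x_k\le2$.*

*(iv) Each completed step satisfies*

$$t_n^\pm-t_{n-1}^\pm=\ln2\mp\eta\big(2u(t_n^\pm)-1\big)\mp\big(H^\pm(t_n^\pm)-H^\pm(t_{n-1}^\pm)\big)+O(\delta).\tag{8}$$

*Proof.* Paths are right-continuous with finitely many jumps. If (i), (ii) or their mirrors fail, there is therefore a first time of failure. Estimates (6) and (7) use only the drive before time $t$. It thus suffices to derive (i) and (ii) at a time $t\le t^*$ from their validity before $t$.

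A leading off layer satisfies (i) by the definition of the step times. Consider a non-leading off layer $k$. Its predecessor is off, and has been off either since time $0$ or since at least $1/2$ before $k$ became off. Hence $k$ has been driven down throughout its present off period. Statement (i) follows from (7), or from (6) if $k$ has been off since time $0$.

For (ii), we first show that $x_n(t_{n-1}^+)\le4\delta$. If $n\le L/2$, layer $n$ starts at zero and is driven down on $[0,t_{n-1}^+)$, so (6) applies. If $n>L/2$, it is driven down from $t^-_{n-1-L/2}+10\delta$ until $t_{n-1}^+$. Since $|D|\le12$, the rising front makes at least $L/2-13$ complete steps between $t^-_{n-1-L/2}$ and $t_{n-1}^+$. The drive thus lasts at least $L/4-7\ge2\ln(1/\delta)$, and (6) applies again.

From time $t_{n-1}^++10\delta$ on, layer $n$ is driven up. Integrating its equation gives, for $t_{n-1}^+\le t\le\min(t_n^+,t_{n-1}^++1,t^*)$,

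$$e^{t-t_{n-1}^+}\big(1-x_n(t)\big)=1-\big(H^+(t)-H^+(t_{n-1}^+)\big)+O(\delta).\tag{9}$$

By (3), the increment of $H^+$ is at most $3\sqrt\delta$ in absolute value. So $w_n(t)=1-e^{-(t-t_{n-1}^+)}+O(\sqrt\delta)$. Since $1-e^{-1/2}<0.4$ and $1-e^{-1}>0.6$, statement (ii) follows.

At the step time, $w_n=1/2+O(\delta)$, because jumps are at most $1/W\le\delta$. Thus $1-x_n=\frac12[1+\eta(2u-1)]+O(\delta)$ there. Take logarithms in (9), and use $\eta^2\le\delta$ and $(\Delta H^+)^2\le9\delta$. This gives (8) for the rising front. The falling front is the mirror case.

The first part of (iii) was shown above. The $m$-th off layer behind the falling front, $m=0,1,\dots$, either has been off since time $0$ or became off at least $m/2$ time units ago, with activity at most $0.51$. The leading off layer also has activity at most $0.51$. By (6),

$$\sum_{k\text{ off}}x_k\le0.51+\frac{0.51}{1-e^{-0.495}}+3L\delta<2.\qquad∎$$

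The ring takes a time of order $L$ to complete a turn. The set $B$ converts this motion into a rhythm whose period does not depend on $L$.

**Lemma 5.** *On $\mathcal G$, every window of length $125$ in $[0,t^*]$ contains a time with $z\ge0.99$ and a time with $z\le0.01$. If the output has size $W$, the window contains at most $3251W$ excitatory activations.*

*Proof.* Let $\beta(n)$ count the layers of $B$ in the arc $(n-L/2,n]$. Then $\beta(n)-\beta(n-1)$ equals $1$ if $n\in B$ and $-1$ otherwise. Also $\beta(n)+\beta(n+L/2)=L/2$. So $\beta$ is a triangular wave of period $100$ between $L/4-25$ and $L/4+25$.

Lemma 4(iii) and $|D|\le12$ give $|\sum_{k\in B}x_k-\beta(n_+)|\le14$. The output is therefore driven up whenever $\beta(n_+)\ge L/4+15$. This holds for $21$ consecutive steps in each period, which last at least $10$ time units. By the mirror of (6), $z\ge0.99$ at the end of such a run. A window of length $125$ contains at least $120$ complete steps, and hence a complete run. The low value is obtained in the same way.

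By (1) and Lemma 4(iii), the rates $r$ of the non-leading layers sum to at most $4+L\delta$. There are at most four other excitatory populations, so $\sum r\le13$. The last condition in $\mathcal G$ gives the bound $W(1+26\cdot125)=3251W$. ∎

It remains to show that inhibition keeps $D$ bounded.

**Lemma 6.** *There are an absolute constant $C_1\ge1$ and a constant $\eta_0(\alpha)>0$ such that, if $0<\eta\le\eta_0$ and $\delta=\eta/C_1$, then $t^*=T$ on $\mathcal G$.*

*Proof.* Suppose that $D$ reaches $12$ at time $t=t^*$. The value $-12$ is the mirror case. Let $s$ be the last earlier time at which $D$ jumped from $2$ to $3$, and put $\tau=t-s$.

Sum (8) over the steps of each front in $(s,t]$. For each front, the durations of these steps add up to $\tau$ with an error at most $1$. The rising front makes nine more steps than the falling one. Subtracting the two sums and using the second bound in (3), we find

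$$9\ln2\le4+C_1\delta(\tau+1)+\eta\sum_\sigma\big(2u(\sigma)-1\big).\tag{10}$$

Here $\sigma$ runs over the step times of both fronts in $(s,t]$. The constant $C_1$ is absolute, and we fix it now. The standing assumption $\eta^2\le\delta$ holds once $\eta_0\le1/C_1$.

On $[s,t]$ we have $D\ge3$, so Lemma 4(iii) gives $\bar x\ge1/2+1/L$. The inhibitory population is therefore driven up. Integrating its equation and using (4),

$$\int_s^t(1-y)\le\frac1\alpha+\frac1{100\eta}+0.011\,\tau.\tag{11}$$

Moreover $|2\bar x-1|\le28/L\le0.1$. So the relay is driven down whenever $y\ge2/3$, and its drive always satisfies $q\le\delta+3(1-y)$. By (2), its martingale $M_u$ satisfies

$$\int_s^\sigma e^{-(\sigma-t')}dM_u(t')=\int_0^\infty e^{-h}\big[M_u(\sigma)-M_u(\max(s,\sigma-h))\big]\,dh\le\delta+0.02.$$

Consequently,

$$u(\sigma)\le e^{-(\sigma-s)}+3\int_s^\sigma e^{-(\sigma-t')}\big(1-y(t')\big)\,dt'+0.025.$$

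By Lemma 4(ii), $\sum_{\sigma\ge t'}e^{-(\sigma-t')}\le2/(1-e^{-1/2})<6$ for every $t'$, and there are at least $2(\tau-1)$ step times. Together with (11), this gives

$$\sum_\sigma\big(2u(\sigma)-1\big)\le12+36\int_s^t(1-y)-1.9(\tau-1)\le14+\frac{36}\alpha+\frac{0.36}\eta-\tau.$$

Insert this into (10). Since $C_1\delta=\eta$, the terms containing $\tau$ cancel, and we get

$$9\ln2\le4.36+\eta(15+36/\alpha).$$

This is false for small $\eta$. ∎

## Optimal lifetime

Take $\delta=\eta/C_1$. By (5) and Lemmas 5 and 6, the conclusions of Lemma 5 hold throughout $[0,T]$ with probability at least

$$1-T\eta^{-3}\exp\big[-c\min(\eta W,N_i/\eta)\big].\tag{12}$$

This is true for every stimulus of strength $\eta/(2C_1)$, provided $W\ge1/\delta$ and $\eta\le\eta_0$. We decrease $\eta_0$ when necessary. Surplus inhibitory neurons may be left disconnected, so $N_i$ in (12) may be replaced by any $1\le N'\le N_i$.

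*Proof of Theorem 2.* The quantity $N_i/(f+\sqrt{N_i/A})$ is within a factor $2$ of $\min(N_i/f,\sqrt{AN_i})$. The upper bounds thus follow from Theorem 1, whose prefactors are absorbed in the constant $C$.

For the lower bound with $N_i\ge1$, put

$$W=\lfloor A/3251\rfloor,\qquad N'=\min\big(N_i,\lfloor\eta_0^2W\rfloor\big),\qquad\eta=\max\big(2C_1f,\sqrt{N'/W}\big).$$

Use an output of size $W$ and the signal $z$. For large $A$ and small $f$ we have $N'\ge1$, $\eta\le\eta_0$ and $\eta W\ge N'/\eta\ge1/\eta$. In particular $W\ge1/\delta$.

By (12), $\mathcal T\ge\frac12\eta^3e^{cN'/\eta}$ with probability at least $1/2$. For small $\eta_0$, it follows that $\ln E\mathcal T\ge cN'/\eta$ with a smaller $c$. If $N'=N_i$, this is the required bound. Otherwise $N'/\eta\ge cA\ge c\sqrt{AN_i}$, which also suffices.

Now let $N_i=0$ and $f=0$. Take $\eta=0$, the largest odd $W\le A/3251$, $\delta=W^{-1/2}$ and $T=W/200$. Use the same output and signal. Connect consecutive layers completely, so that the input to layer $k$ is $2\Omega x_{k-1}$.

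Choose $\Omega$ so large that, with probability at least $0.99$, every update in the ring before time $T$ copies the majority of the preceding layer. Since $L\ge20\ln W$, with probability $1-o(1)$ every clock in the ring rings in every subinterval of $[0,T]$ of length $L/5$. Also $P(\mathcal G)=1-o(1)$ by (5).

Put $\hat t_0^\pm=0$. Let $\hat t_n^+$ be the first time by which more than half of the clocks of layer $n$ have rung since $\hat t_{n-1}^+$. Define $\hat t_n^-$ similarly from layer $n-L/2$. Each sequence has independent, identically distributed increments. Their mean and variance are

$$m=\sum_{l=(W+1)/2}^W\frac1l\in[\ln2,1],\qquad\sum_{l=(W+1)/2}^W\frac1{l^2}\le\frac2W.$$

By Kolmogorov's inequality, with probability at least $0.96$ both sequences satisfy $|\hat t_n^\pm-nm|\le1$ for all $n\le W/100$.

On the intersection of these events, successive passages of the two sequences through a layer are separated by at least $mL/2-2>L/5$. By induction in time, each layer is completely reset before the next front arrives. Hence the $\hat t_n^\pm\le T$ are exactly the times at which the majorities of the layers change.

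By Lemma 4, up to time $t^*$ the counts $n_\pm$ exceed the numbers of these changes by $0$ or $1$. Thus $|D|\le2/m+2<12$, and $t^*=T$. Lemma 5 gives $E\mathcal T\ge cA$. ∎

*Proof of Theorem 3.* Let $R_0$ be a large constant, and put

$$N'=\min\big(N_i,\lfloor N_e/R_0\rfloor\big),\qquad R=\frac{N_e}{N'},\qquad\eta=\sqrt{\frac{\ln R}{R}},\qquad W=\Big\lfloor\frac{N_e}{5(L+1)}\Big\rfloor.$$

Assign all remaining excitatory neurons to the output, which then contains at least $0.8N_e$ of them. So $z\ge0.99$ implies $\rho_e>3/4$, and $z\le0.01$ implies $\rho_e<1/4$.

Since $L\le C\ln R$, we have $\eta W\ge cN'/\eta\ge c/\eta$. For large $R_0$, estimate (12) applies and gives

$$\ln E\mathcal T\ge\frac{cN'}\eta=c\sqrt{\frac{N'N_e}{\ln R}}.$$

If $N'=N_i$, this is the assertion. Otherwise $R\le2R_0$, so the right-hand side is of order $N_e$, which suffices.

Finally, $\delta^{-3}\le CR^{3/2}$, and all ratios $|U|/|V|$ in Lemma 2 are at most $CR$. Since $R\le\max(N_e/N_i,2R_0)$, the in-degrees are at most $C(N_e/N_i)^3$. ∎

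## Conclusion

The balance of excitation and inhibition limits the stability of a rhythm in a way that no choice of wiring can overcome. Consider any sequence of networks of $N$ neurons with fixed positive fractions $g_e$ and $g_i$ of the two types. For fixed $\theta$, $a$ and $b$, Theorem 1 gives

$$\limsup_{N\to\infty}\frac{\ln E\mathcal T}{N}\le4\theta\sqrt{\alpha g_eg_i}+3\alpha\theta g_i.$$

This includes every realization of the random network of [3], in continuous time and at every noise level. For $\theta=125$, networks of bounded in-degree attain the square-root dependence on small $g_i$ up to a factor $\sqrt{\ln(1/g_i)}$. A lifetime exponential in $N$ requires a positive fraction of interneurons, but a single interneuron already suffices for a stretched-exponential lifetime. Resistance to stimuli is more expensive: at a fixed stimulus strength, the logarithm of the lifetime is at most linear in $N_i$, however many excitatory neurons are available.

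The networks that attain the bounds are specially designed, and their threshold is large compared with the input noise. We do not claim that random networks attain them. Refractoriness, adaptation and conduction delays lie outside the model. The order of the optimal lifetime exponent is determined in terms of the budget $A$. In terms of $N_e$, the factor $\sqrt{\ln(2N_e/N_i)}$ between Theorems 1 and 3 remains open.
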